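# Lower bounds on multiplier rank and degree for dissipativity verification of polynomial systems from noisy data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dissipativity of an unknown polynomial system can be certified from $D$ noisy samples by attaching a multiplier to the noise bound of each sample. We quantify, as a factor in the noise bound, the accuracy that is lost when these multipliers are kept simple. If they span a space of dimension $M$ and $D\ge4$ is a power of two, the worst-case loss is exactly $\sqrt{\lceil D/M\rceil}$. For models with all monomials up to a fixed degree on the unit ball, and noise realizations within half the bound, we prove lower bounds for $\ell_2$-gain verification that hold for every number of samples and every storage function. In the worst case, a constant loss requires exponentially many independent multipliers in the state dimension $n$, and polynomial multipliers need degree $\Omega(n)$ in the unknown coefficients. A construction matches these two orders if there are at most $n$ inputs and the sum of squares (SOS) constraints are relaxed to non-negativity.

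## I. Introduction

Dissipativity [2] yields stability and performance guarantees for an interconnection from one inequality per component. Verifying this inequality from measurements can therefore replace a modelling step. The set-membership approach does so by proving the inequality for all systems that explain the data, see the survey [3].

For polynomial systems, Martin and Allgöwer [1] offer two routes. The first bounds the noise in each sample and uses one SOS multiplier per sample. It is accurate, but its size grows with the data. The second cumulates all samples into one bound, following [4], and gives a linear matrix inequality (LMI) of fixed size that is less accurate. As compromises, [1, Sec. V] mentions tying the multipliers together and intersecting several cumulative bounds. Later, [5] compares both noise descriptions for linear systems, [5] and [6] weight the samples to obtain outer ellipsoids, and [7] tightens the cumulative bound by a Frobenius norm. To our knowledge, no lower bound shows that this conflict between size and accuracy persists for general multipliers depending on the state and the unknown coefficients.

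We prove such bounds. They allow arbitrary storage functions, including the parametrized ones of [1, Remark 10].

- If $D=2^q$ multipliers, $q\ge2$, span a space of dimension $M$, the worst-case loss is exactly $\sqrt{\lceil D/M\rceil}$. Hence no choice of multipliers improves in the worst case on cumulating the samples in $M$ batches of nearly equal size (Theorem 6).
- On the unit ball, with all monomials up to degree $r$ and noise within half its bound, we bound the number of independent multipliers and their degree from below for every system and data set (Theorems 8 and 10). In particular, [1, Cor. 9] cannot certify any finite $\ell_2$-gain, at any degree, unless the noise bound is $O(n^{-1/2})$ relative to a Lipschitz constant of the system.
- For quadratic supply rates, at most $n$ inputs, and multipliers that need only be non-negative, we obtain matching upper bounds (Corollary 13). Degree $2k$ in the coefficients and $2(k+1)r$ in state and input gives a loss $\kappa$ with $\kappa^{2/r}=\Theta(1+n/((k+1)r))$.

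Measuring conservatism by inflating the uncertainty follows [8]. The closest geometric results concern the approximation of a ball by few points [9] and of a norm by a single polynomial, for which [10] gives an upper bound and [11] a matching lower bound. Our lower bounds differ in that the samples may be recombined at every state and coefficient value, and that the storage function is free. Other borrowed tools are credited where they are used.

## II. Preliminaries

In this section, we fix the notation and define a class of certificates that contains the conditions of [1].

### A. SOS optimization

A polynomial matrix is SOS if it equals $F^TF$ for a polynomial matrix $F$. We use the following matrix version of Putinar's theorem.

**Proposition 1** ([12]). Let $c_1,\dots,c_k\in\mathbb R[y]$ satisfy $R_0-\|y\|^2=\sigma_0+\sum_i\sigma_ic_i$ for a constant $R_0$ and SOS polynomials $\sigma_i$. If a symmetric polynomial matrix $G$ is positive definite on $\{y:c_i(y)\ge0\ \forall i\}$, then $G=G_0+\sum_ic_iG_i$ with SOS matrices $G_i$.

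Norms are Euclidean or spectral. The Chebyshev polynomial $C_j$ satisfies $|C_j|\le1$ on $[-1,1]$ and $C_j(\cosh\theta)=\cosh(j\theta)$. We write $\mathbb S$ for the unit sphere of $\mathbb R^n$ and $\nu$ for its uniform probability measure.

### B. Problem setup

Let $\xi=(x,u)\in\mathbb R^n\times\mathbb R^m$ and $N=n+m$. The system is
$$x^+=f(\xi)=A_\star z(\xi),\tag{1}$$
where $z$ consists of $\ell$ distinct monomials of degrees between $1$ and $r$, and $A_\star\in\mathbb R^{n\times\ell}$ is unknown. A *problem* consists of (1), a constraint set $\mathbb P$ defined by polynomial inequalities, a polynomial supply rate $s$, a noise bound $\epsilon>0$, and samples
$$\tilde x_i^+=f(\tilde\xi_i)+\tilde d_i,\qquad \tilde\xi_i=(\tilde x_i,\tilde u_i),\qquad\|\tilde d_i\|\le\epsilon,\qquad i=1,\dots,D.$$
With $z_i=z(\tilde\xi_i)$ and $d_i(A)=\tilde x_i^+-Az_i$, we define
$$\delta_i(A)=\|d_i(A)\|^2-\epsilon^2,\qquad \Sigma(\epsilon')=\{A:\|d_i(A)\|\le\epsilon'\ \forall i\}.$$
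For a storage function $\lambda$, let
$$g(\xi,A)=s(\xi)+\lambda(x,A)-\lambda(Az(\xi),A).$$

**Definition 2** (Certificate). A certificate consists of a continuous $\lambda\ge0$ and arbitrary functions $t_i:\mathbb P\times\mathbb R^{n\times\ell}\to\mathbb R_{\ge0}$, called multipliers, such that
$$g(\xi,A)+\sum_{i=1}^Dt_i(\xi,A)\delta_i(A)\ge0\qquad\forall\xi\in\mathbb P,\ \forall A\in\mathbb R^{n\times\ell}.\tag{2}$$
Its *rank* is the dimension of the span of $t_1,\dots,t_D$.

A certificate proves that all systems in $\Sigma(\epsilon)$ are dissipative on $\mathbb P$. The *SOS condition* [1, Thm. 8] requires SOS multipliers and an SOS proof of (2). The *reduced SOS condition* [1, Cor. 9] further requires quadratic storage and multipliers independent of $A$. Both yield certificates. The rank is at most the number of distinct multipliers, and at most the number of basis functions from which they are built. The next lemma covers cumulative bounds.

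**Lemma 3.** Let $\Delta_j=\sum_iw_{ji}\delta_i$, $j=1,\dots,M$, with constants $w_{ji}\ge0$. If $g\ge0$ on $\mathbb P\times\{A:\Delta_j(A)\le0\ \forall j\}$, then a certificate of rank at most $M$ exists.

*Proof.* Let $\tau_j=\max\{0,-g\}/\Delta_j$ where $\Delta_j>0$, and $\tau_j=0$ elsewhere. Set $t_i=\sum_jw_{ji}\tau_j$. Then $\sum_it_i\delta_i$ equals $\max\{0,-g\}$ times the number of positive $\Delta_j$. This number is at least one wherever $g<0$. ∎

The inequality $\sum_iw_i\delta_i\le0$ implies $\sum_iw_i(d_id_i^T-\epsilon^2I)\preceq0$. Thus the LMI of [1, Thm. 15] with the noise bound of [1, Sec. V] yields a certificate of rank one. So does any dissipativity test over the ellipsoids of [5], [6] or over the Frobenius relaxation of [7]. Intersecting $M$ such sets gives rank at most $M$.

**Definition 4** (Loss). A problem is *$\kappa$-informative*, $\kappa\ge1$, if $g\ge0$ on $\mathbb P\times\Sigma(\kappa\epsilon)$ for some $\lambda=x^TPx$ with $P\succeq0$. The *loss* of a class of certificates on a family of problems is the infimum of all $\kappa\ge1$ such that every $\kappa$-informative problem of the family has a certificate in the class.

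All our lower bounds evaluate (2) at equilibria of suitably chosen systems. There the storage function cancels, so that
$$\xi\in\mathbb P,\quad Az(\xi)=x\quad\Longrightarrow\quad\sum_{i=1}^Dt_i(\xi,A)\delta_i(A)\ge-s(\xi).\tag{3}$$

## III. Dissipativity verification with few independent multipliers

In this section, we bound the rank from below. If $s(\xi)<0$ in (3), the multipliers must put enough weight on the samples that contradict $A$. Few independent multipliers cannot do so for many systems at once.

**Lemma 5.** Let $T_1,\dots,T_D:V\to[0,1]$ sum to one and span a space of dimension at most $M$. Then

(a) $\sum_i\sup_VT_i\le M$;

(b) $\min_iT_i(v_i)\le1/\lceil D/M\rceil$ for all $v_1,\dots,v_D\in V$.

Both facts are known. Part (a) is the analogue for ordinary rank of [13, Thm. 24], and both parts are contained in [14, Sec. 6.1]. We include a short proof.

*Proof.* The matrix $\Pi_{ji}=T_i(v_j)$ is row-stochastic and has rank at most $M$. It has at most $M$ non-zero eigenvalues, each of modulus at most one. Hence $\sum_iT_i(v_i)\le M$, which gives (a).

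For (b), let $B=\lceil D/M\rceil$. The rows of $\Pi$ are $D\ge(B-1)M+1$ points in an affine space of dimension at most $M-1$. By Tverberg's theorem [15], there is a partition $I_1,\dots,I_B$ of the rows whose convex hulls share a point $\pi$. Since $\pi$ is a convex combination of the rows in $I_b$, we have $\sum_{i\in I_b}\pi_i\ge\min_j\Pi_{jj}$. Summing over $b$ gives $1\ge B\min_j\Pi_{jj}$. ∎

Next, we construct the extremal problem. Let $q\ge2$, $2\le r\le q+1$, and $0<\epsilon\le\gamma<1$. The state is scalar, the input is $u=(u_0,w)\in\mathbb R^{1+q}$, and
$$\mathbb P=[-1,1]^{q+2},\qquad z=\Big(u_0\prod_{k\in J}w_k\Big)_{|J|\le r-1},\qquad f=0,\qquad s=\gamma^2u_0^2-x^2.\tag{4}$$
The $D=2^q$ samples are $\tilde x_i=\tilde x_i^+=0$ and $\tilde u_i=(1,\tilde w_i)$, where $\tilde w_i$ runs through $\{-1,1\}^q$. They form a single trajectory.

**Theorem 6.** Let $1\le M\le D$ and $B=\lceil D/M\rceil$.

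(a) Every $\sqrt B$-informative problem has a certificate of rank at most $M$. Moreover, if the (reduced) SOS condition is feasible for the noise bound $\sqrt B\epsilon$, then it is feasible for $\epsilon$ with at most $M$ distinct multipliers of no higher degree.

(b) Problem (4) is $(\gamma/\epsilon)$-informative, but a certificate of rank at most $M$ exists only if
$$\frac{\epsilon^2}{\gamma^2}\le\frac1B+\chi,\tag{5}$$
where $\chi=0$ for $r=q+1$ and $\chi=4e^{-4(r-1)/\sqrt q}$ otherwise.

Consequently, the loss of certificates of rank at most $M$ on the problems with $D=2^q$ samples equals $\sqrt{\lceil D/M\rceil}$.

*Proof.* (a) Split the samples into $M$ batches $I$ of size at most $B$, and let $\Delta_I=\sum_{j\in I}\delta_j$. For $i\in I$,
$$\Delta_I-\big(\|d_i\|^2-B\epsilon^2\big)=\sum_{j\in I\setminus\{i\}}\|d_j\|^2+(B-|I|)\epsilon^2\tag{6}$$
is a sum of squares of affine functions of $A$. Hence $\Delta_I(A)\le0$ for all batches implies $A\in\Sigma(\sqrt B\epsilon)$, and Lemma 3 applies. Given an SOS solution for $\sqrt B\epsilon$, assign the multiplier $\sum_{j\in I}t_j$ to all samples of batch $I$. By (6), this only adds SOS terms to the left-hand side of (2).

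(b) Every model has the form $Az=u_0h(w)$ with a multi-affine $h$. If $A\in\Sigma(\gamma)$, then $|h|\le\gamma$ at the vertices and thus on $[-1,1]^q$. With $\lambda=x^2$ we get $g=u_0^2(\gamma^2-h^2)\ge0$, which proves informativity.

There are multi-affine $F_j$ of degree at most $r-1$ with $F_j(\tilde w_j)=1$ and $F_j(\tilde w_i)^2\le\chi$ for $i\ne j$. For $r=q+1$, take the Lagrange basis of the vertices. Otherwise, as in [16], take
$$F_j(w)=C_{r-1}\Big(\frac{1+\tilde w_j^Tw}{q-1}\Big)\Big/C_{r-1}\Big(\frac{q+1}{q-1}\Big)$$
and reduce it by $w_k^2=1$. At all other vertices, the argument of the numerator lies in $[-1,1]$. The denominator is at least
$$\frac12\Big(\frac{\sqrt q+1}{\sqrt q-1}\Big)^{r-1}\ge\frac12e^{2(r-1)/\sqrt q}.$$

Fix $\beta\in(\gamma,1]$ and define $A_j$ by $A_jz=\beta u_0F_j(w)$. The point $\xi_j=(\beta,1,\tilde w_j)\in\mathbb P$ is an equilibrium of $A_j$ with $s(\xi_j)<0$. By (3), $\sum_it_i(\xi_j,A_j)>0$, and the functions
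$$T_i(j)=\frac{t_i(\xi_j,A_j)}{\sum_kt_k(\xi_j,A_j)}$$
satisfy
$$\epsilon^2<\beta^2\sum_iT_i(j)F_j(\tilde w_i)^2\le\beta^2\big(T_j(j)+\chi\big).$$
Every linear relation among the $t_i$ also holds among the $T_i$. Hence Lemma 5(b) provides a $j$ with $T_j(j)\le1/B$. Letting $\beta\downarrow\gamma$ proves (5).

The last claim follows from (a) and from (b) with $r=q+1$. ∎

The lower bound does not require as many unknowns as samples. For $r-1=\lceil q^{3/4}\rceil$ we have $\ell\le(q+1)^{r-1}=D^{o(1)}$. For fixed $B$, (5) still gives a loss of $(1-o(1))\sqrt B$ as $q\to\infty$.

Problem (4) is a designed instance. We now show that an obstruction is present for every system in the standard situation where only a degree bound is known.

**Assumption 7.** Let $n\ge3$, let $\mathbb P$ be the unit ball of $\mathbb R^N$, and let $z$ contain all monomials of degrees $1,\dots,r$. Let $s=x^TQx+2x^TSu+u^TRu$ with $Q\prec0$. The samples satisfy $\tilde\xi_i\in\mathbb P$ and $\|\tilde d_i\|\le\epsilon/2$. Finally, $L>0$ is such that $\|x-f(x,0)\|\le L\|x\|$ for $\|x\|\le1$, and $\eta:=\epsilon/(2L)\le1$.

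Such an $L$ exists since $f(0)=0$. The assumption includes $s=\gamma^2\|u\|^2-\|x\|^2$ for every $\gamma$, and the bounds below do not depend on $\gamma$. They therefore restrict the verification of any finite $\ell_2$-gain.

Let $\phi$ be a univariate polynomial of degree at most $r$ with $\phi(0)=0$ and $\phi(1)=1$. For $v\in\mathbb S$, define $A_v$ by
$$A_vz(\xi)=f(\xi)+\big(v-f(v,0)\big)\phi(v^Tx).\tag{7}$$
Then $(v,0)$ is an equilibrium of $A_v$ with $s(v,0)<0$, and
$$\delta_i(A_v)\le\big(\tfrac\epsilon2+L|\phi(v^T\tilde x_i)|\big)^2-\epsilon^2\le2L^2\big(\phi(v^T\tilde x_i)^2-\eta^2\big).\tag{8}$$
By (3), every certificate satisfies
$$\sum_{i=1}^Dt_i\big((v,0),A_v\big)\big(\phi(v^T\tilde x_i)^2-\eta^2\big)>0\qquad\forall v\in\mathbb S.\tag{9}$$

**Theorem 8.** Under Assumption 7, the rank $M$ of every certificate satisfies
$$M\ge\frac{\eta^2}{2}\coth^{n-1}\Big(\frac{\ln(6/\eta)}{r}\Big).$$

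*Proof.* Let $\theta=\ln(6/\eta)/r$ and $c=1/\cosh\theta$, and choose
$$\phi(\tau)=\frac{\tau\,C_{r-1}(\tau/c)}{\cosh((r-1)\theta)}.$$
Then $|\phi|\le1$ on $[-1,1]$. On $[-c,c]$ we have $|\phi|\le4e^{-r\theta}=2\eta/3$, and hence $\phi^2\le\eta^2/2$.

Normalize the multipliers in (9) to functions $T_i(v)$ that sum to one. Then (9) gives
$$\frac{\eta^2}2<\sum_{i:\,|v^T\tilde x_i|>c}\ \sup_{\mathbb S}T_i\qquad\forall v\in\mathbb S.\tag{10}$$

Under $\nu$, the variable $y=1-v_1^2$ has a density proportional to $y^{(n-3)/2}(1-y)^{-1/2}$ on $(0,1)$. Substituting $y=(1-c^2)y'$ in the integral over $(0,1-c^2)$ and using $\|\tilde x_i\|\le1$ shows
$$\nu\big(|v^T\tilde x_i|>c\big)\le(1-c^2)^{(n-1)/2}=\tanh^{n-1}\theta.$$
Integrating (10) and applying Lemma 5(a) yields $\eta^2/2\le M\tanh^{n-1}\theta$. ∎

## IV. Dissipativity verification with multipliers of low degree

In this section, the rank is unrestricted and the multipliers are polynomials. We first limit how strongly a non-negative polynomial can concentrate on the sphere. The reduction to zeros of Gegenbauer polynomials is familiar from the analysis of SOS hierarchies [17].

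**Lemma 9.** Let $n\ge3$, let $t$ be a polynomial of degree at most $2j$ that is non-negative on $\mathbb S$, and let $\|y\|\le1$. Then, for every integer $r\ge1$,
$$\int t(v)(v^Ty)^{2r}\,d\nu\le\Big(\frac{4(j+r)}{n}\Big)^r\int t\,d\nu.$$

*Proof.* It suffices to treat $\|y\|=1$. Averaging $t$ over the orthogonal maps that fix $y$ preserves both integrals. On $\mathbb S$, the average equals $\bar t(v^Ty)$, where $\bar t$ has degree at most $2j$ and is non-negative on $[-1,1]$.

The variable $\tau=v^Ty$ has a density proportional to $(1-\tau^2)^{(n-3)/2}$. Gaussian quadrature with $j+r+1$ nodes has positive weights, has its nodes in $(-1,1)$, and is exact for both integrals. The nodes are the eigenvalues of the tridiagonal matrix with zero diagonal and off-diagonal entries $b_1,\dots,b_{j+r}$, where
$$b_i^2=\frac{i(i+n-3)}{(2i+n-2)(2i+n-4)}\le\frac in.$$
By Gershgorin's theorem, every node satisfies $\tau^2\le4(j+r)/n$. Comparing the two quadrature sums proves the claim. ∎

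**Theorem 10.** Let Assumption 7 hold, and suppose that a certificate has polynomial multipliers of degree at most $2k$ in $A$.

(a) Whatever their degree in $\xi$,
$$\eta^2\le\frac{8(k+1)}{n}.$$

(b) If their degree in $\xi$ is at most $2k'$, then
$$\eta^{2/r}\le\frac{4\big(k'+(2k+1)r\big)}{n}.$$

*Proof.* We start with (b) and take $\phi(\tau)=\tau^r$. By (7), the entries of $A_v$ are polynomials of degree at most $2r$ in $v$. Thus $t_i((v,0),A_v)$ has degree at most $2(k'+2kr)$ in $v$ and is non-negative on $\mathbb S$. Integrating (9) and applying Lemma 9 to each summand proves (b).

For (a), note that $\xi=0$ is an equilibrium of every $A$. Hence (3) gives $\sum_it_i(0,A)\delta_i(A)\ge0$. All $\delta_i$ are negative near $A_\star$, so each $t_i(0,\cdot)$ vanishes on an open set and therefore identically. Since $t_i\ge0$ and $0$ is interior to $\mathbb P$, the terms linear in $\xi$ vanish as well. Consequently,
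$$t_i(\xi,A)=t_i^{(2)}(\xi,A)+O(\|\xi\|^3)\tag{11}$$
locally uniformly in $A$. Here $t_i^{(2)}\ge0$ is a quadratic form in $\xi$ and has degree at most $2k$ in $A$.

For $0<\rho\le1$ and $v\in\mathbb S$, define $A_{\rho,v}$ by
$$A_{\rho,v}z(\xi)=f(\xi)+\big(v-f(\rho v,0)/\rho\big)\,v^Tx.$$
This system has the equilibrium $(\rho v,0)$ and satisfies (8) with $\phi(\tau)=\tau$. As $\rho\to0$, it converges to a matrix $A_{0,v}$ whose entries have degree at most two in $v$. We divide (3) by $\rho^2$ and let $\rho\to0$ to obtain
$$2L^2\sum_it_i^{(2)}\big((v,0),A_{0,v}\big)\big((v^T\tilde x_i)^2-\eta^2\big)\ge-v^TQv>0.$$
The multipliers in this inequality have degree at most $4k+2$ in $v$. Integration and Lemma 9, with $j=2k+1$ and exponent one, prove (a). ∎

For $k=0$, part (a) says that the reduced SOS condition is infeasible at every degree once $\epsilon>L\sqrt{32/n}$. The reason is (11): near the equilibrium, only the quadratic part of each multiplier is effective.

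## V. Comparison of the lower bounds with achievable accuracy

In this section, we show that the bounds on the unit ball are due to the multipliers and not to a lack of information in the data. We then match their orders.

**Proposition 11.** Let Assumption 7 hold with $s=\|u\|^2-\|x\|^2$ and $\|\partial f/\partial\xi\|\le1/2$ on $\mathbb P$, so that we may take $L=3/2$. Let every point of $\mathbb P$ lie within distance $1/(2r^2)$ of a sample, and let $\epsilon=1/(15r^2\kappa)$ with $\kappa\ge1$. Then the problem is $\kappa$-informative, and the SOS condition is feasible for some degree.

*Proof.* Kellogg's inequality [18] states that $\max_{\mathbb P}\|\nabla h\|\le r^2\max_{\mathbb P}|h|$ for polynomials $h$ of degree at most $r$. It implies
$$\max_{\mathbb P}|h|\le2\max_i|h(\tilde\xi_i)|.\tag{12}$$
Let $A\in\Sigma(\kappa\epsilon)$ and $h=y^T(A-A_\star)z$ with $\|y\|=1$. Then $|h(\tilde\xi_i)|\le\frac32\kappa\epsilon=1/(10r^2)$, so $\|\nabla h\|\le1/5$ on $\mathbb P$. Thus the Jacobian of $Az$ has norm at most $0.7$ on $\mathbb P$.

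Averaging the Jacobian along the segment from $0$ to $\xi$ gives $Az(\xi)=W(\xi,A)\xi$ with a polynomial matrix $W$ and $\|W\|\le0.7$. For $\lambda=2\|x\|^2$ we obtain
$$g=\xi^T(I-2W^TW)\xi,\qquad I-2W^TW\succ0\ \text{ on }\mathbb P\times\Sigma(\kappa\epsilon).$$
This proves informativity.

By (12), the $z_i$ span $\mathbb R^\ell$, so $\sum_i\delta_i$ is a strictly convex quadratic. Therefore Proposition 1 applies to $I-2W^TW$ with the constraints $1-\|\xi\|^2$ and $-\delta_i$. Multiplying the resulting identity by $\xi^T$ and $\xi$ gives the SOS condition. ∎

By the usual volume argument, such data exist with $D\le(1+4r^2)^N$. For them, Theorems 8 and 10 apply with
$$\eta=\frac1{45r^2\kappa}.\tag{13}$$

The next theorem gives the converse. It combines optimal designs with powers of polynomials, an idea used in [10] and [19].

**Theorem 12.** Consider any problem with $\deg s\le2r$. Let $k\ge0$, $K=k+1$, and $H=\min\{D,\binom{N+Kr}{N}\}$. If the problem is $\kappa$-informative with
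$$\kappa\ge1+3H^{1/(2K)},$$
then it has a certificate with quadratic storage function and rank at most $\binom{N+2Kr}{N}$. Its multipliers are polynomials of degree at most $2k$ in $A$ and $2r$ in $\xi$.

*Proof.* The polynomials $h$ of degree at most $Kr$, restricted to the samples, form a space of dimension at most $H$. By the Kiefer–Wolfowitz theorem [20], there is a probability vector $\mu$ with
$$\max_ih(\tilde\xi_i)^2\le H\sum_i\mu_ih(\tilde\xi_i)^2$$
for all such $h$. The right-hand side involves only moments of degree at most $2Kr$. By Carathéodory's theorem, we may thus assume that $\mu$ has at most $\binom{N+2Kr}{N}$ non-zero entries. Taking $h=(y^TEz)^K$ with $\|y\|=1$ yields
$$\max_i\|Ez_i\|^{2K}\le H\sum_i\mu_i\|Ez_i\|^{2K}\qquad\forall E\in\mathbb R^{n\times\ell}.\tag{14}$$

Let $\lambda=x^TPx$ be as in Definition 4 and fix $A_0\in\Sigma(\epsilon)$. Then $\sigma(\xi)=g(\xi,A_0)$ is non-negative on $\mathbb P$ and has degree at most $2r$. For $\xi\in\mathbb P$ and arbitrary $A$, write
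$$E=A-A_0,\qquad\alpha=\frac{\max_i\|Ez_i\|}{(\kappa-1)\epsilon},\qquad g=\sigma-g_1-g_2,$$
where $g_1=2(A_0z)^TPEz$ and $g_2=(Ez)^TPEz\ge0$.

For every $\bar\alpha>\alpha$, both $A_0\pm E/\bar\alpha$ lie in $\Sigma(\kappa\epsilon)$. Hence $|g_1|/\bar\alpha+g_2/\bar\alpha^2\le\sigma$, and so
$$|g_1|+g_2\le\sigma\max\{\bar\alpha,\bar\alpha^2\}\le\sigma\big(\tfrac14+\bar\alpha^2\big).$$
Letting $\bar\alpha\downarrow\alpha$ gives
$$g\ge\sigma\big(\tfrac34-\alpha^2\big).\tag{15}$$

Let $e_i=\|d_i(A)\|^2/\epsilon^2$ and $\omega=(\sum_i\mu_ie_i^K)^{1/(2K)}$. Since $\|Ez_i\|\le\epsilon(\sqrt{e_i}+1)$, (14) and Minkowski's inequality give $\alpha\le(\omega+1)/3$. Therefore
$$\alpha^2\le\tfrac29(\omega^2+1)\le\tfrac29(\omega^{2K}+2).$$
We choose
$$t_i=\frac{2\mu_i\,\sigma(\xi)}{9\epsilon^2}\big(1+e_i+\dots+e_i^k\big).$$
Then $\sum_it_i\delta_i=\frac29\sigma(\omega^{2K}-1)$. By (15), the left-hand side of (2) is at least $\sigma(\frac34-\frac49-\frac29)=\sigma/12\ge0$. ∎

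**Corollary 13.** Fix $n\ge3$, $1\le m\le n$, and $r\ge1$. Consider all problems with these parameters and quadratic forms as supply rates, for arbitrary $\mathbb P$ and $D$.

(a) The loss $\kappa$ of polynomial multipliers of degree at most $2k$ in $A$ and $2(k+1)r$ in $\xi$ satisfies
$$\max\Big\{1,\frac{n}{24300(k+1)r}\Big\}\le\kappa^{2/r}\le16e\Big(1+\frac{2n}{(k+1)r}\Big).$$

(b) The loss of polynomial multipliers of degree at most $2k$ in $A$ and any degree in $\xi$ is at least
$$\frac1{45r^2}\sqrt{\frac n{8(k+1)}}.$$
It is at most $7$ if $k+1\ge4N\ln(r+1)$.

(c) Fix $\kappa\ge7$, and let $M$ be the smallest number such that every $\kappa$-informative problem has a certificate of rank at most $M$. Then $\ln M=\Theta(n\ln(r+1))$ for all large $n$. The constants and the threshold for $n$ depend only on $\kappa$.

*Proof.* For the lower bounds, insert (13) into Theorems 10 and 8. In (a) we use $k'+(2k+1)r\le3(k+1)r$ and $(45r^2)^{2/r}\le2025$. Part (b) is immediate. In (c) we obtain
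$$\ln M\ge(n-1)\ln\coth\frac{\ln(270r^2\kappa)}{r}-\ln(4050r^4\kappa^2).$$
The coefficient of $n-1$, divided by $\ln(r+1)$, is positive for every $r$ and tends to one as $r\to\infty$. It is therefore bounded below by a positive constant depending only on $\kappa$.

The upper bounds follow from Theorem 12. For (a), use $1+3H^{1/(2K)}\le4H^{1/(2K)}$ and $H\le(e(1+N/(Kr)))^{Kr}$.

For (b), let $y=K/N\ge4\ln(r+1)$. Then $H\le(e(1+yr))^N$ gives
$$\frac{\ln H}{2K}\le\frac{1+\ln y+\ln(r+1)}{2y}\le\frac58<\ln2.$$
For (c), take $K=\lceil4N\ln(r+1)\rceil$. The rank is then at most $(e(1+2yr))^N=\exp(O(n\ln(r+1)))$. ∎

**Remark 14** (Scope). All lower bounds apply to the SOS conditions of [1]. In contrast, Theorem 12 and the upper bounds in Corollary 13 establish (2) only as a pointwise inequality. We do not quantify the additional cost of an SOS proof, which arises for known models as well. Furthermore, Assumption 7 keeps the noise away from its bound, so Theorems 8 and 10 make no claim about the tight-noise regime in which [6] proves consistency. The constants in Corollary 13 are not optimized.

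## VI. Examples

To show the effects in moderate dimensions, we determine the optimal values of the two SOS conditions exactly for two problems.

### A. Example 1

Consider (4) with $r=q+1$ and $\epsilon\sqrt D<1$. By Theorem 6, no gain below $\epsilon\sqrt B$ can be certified with rank $M$.

Conversely, let $\gamma>\epsilon\sqrt B$. By (6), $\gamma^2-h(w)^2$ is positive on the set given by $w_k^2\le1$ and $\Delta_I(A)\le0$. Since $\sum_I\Delta_I=D(\|A\|^2-\epsilon^2)$, Proposition 1 applies. Multiplying the resulting identity by $u_0^2$ solves the SOS condition with at most $M$ distinct multipliers.

For $D=1024$ and $\epsilon=0.01$, every consistent system has gain at most $0.01$ from $u_0$ to $x$. The infimum of the certifiable gains is as follows.

| Rank $M$ | 1 | 16 | 256 | 1023 | 1024 |
|---|---|---|---|---|---|
| Gain bound | 0.32 | 0.08 | 0.02 | $0.01\sqrt2$ | 0.01 |

Thus even one linear relation among the multipliers costs a factor $\sqrt2$.

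### B. Example 2

Let $n=1$ and $z=u\in\mathbb R^m$ with $m\ge2$, so that the models are $x^+=b^Tu$. Let $\mathbb P$ be the unit ball, $f=0$, and $s=\gamma^2\|u\|^2-x^2$. We take $\tilde x_i=\tilde x_i^+=0$ and unit vectors $\tilde u_i$ whose moments up to degree four agree with those of the sphere. Such sets exist [21], and unions of rotated copies make them arbitrarily dense. The largest gain of a consistent system then tends to $\epsilon$.

We claim that the reduced SOS condition is feasible for some degree if and only if
$$\gamma\ge\epsilon\sqrt{(m+2)/3}.$$

For sufficiency, take $\lambda=x^2$ and $t_i=\frac{m(m+2)}{3D}(\tilde u_i^Tu)^2$. The left-hand side of (2) becomes
$$\Big(\gamma^2-\frac{m+2}3\epsilon^2\Big)\|u\|^2+\frac13\,b^T\big(\|u\|^2I-uu^T\big)b.$$
The matrix $\|u\|^2I-uu^T$ is SOS by Lagrange's identity.

For necessity, note that (11) holds by the same argument as before. For $\beta>\gamma$ and a unit vector $v\in\mathbb R^m$, the model $b=\beta v$ has the equilibria $\xi=\rho(\beta,v)$. Letting $\rho\to0$ in (3) gives
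$$\sum_it_i^{(2)}(\beta,v)\big(\beta^2(v^T\tilde u_i)^2-\epsilon^2\big)>0.$$
Here $t_i^{(2)}(\beta,v)=c_0+c^Tv+v^TGv$ with $c_0\ge0$ and $G\succeq0$ depending on $i$. Its spherical mean is $c_0+\operatorname{tr}G/m$. The mean of its product with $(v^T\tilde u_i)^2$ is
$$\frac{c_0}m+\frac{\operatorname{tr}G+2\tilde u_i^TG\tilde u_i}{m(m+2)}\le\frac3{m+2}\Big(c_0+\frac{\operatorname{tr}G}m\Big).$$
Hence $\epsilon^2<3\beta^2/(m+2)$, and $\beta\downarrow\gamma$ proves the claim.

The cumulative bound $\sum_i\delta_i\le0$ reads $\|b\|^2\le m\epsilon^2$ and gives the gain $\epsilon\sqrt m$. For $m=10$, dense data thus support a gain close to $\epsilon$, while the reduced SOS condition gives exactly $2\epsilon$ at best and the cumulative bound gives $3.16\epsilon$.

## VII. Conclusions

We showed that the conflict between size and accuracy observed in [1] is inherent to certificates with sample multipliers. When $D\ge4$ is a power of two, batching is worst-case optimal among all multipliers of a given rank. For a fixed model degree, a constant worst-case loss requires a rank exponential in the state dimension and, for polynomial multipliers, a degree in the coefficients linear in it. These orders are attained by non-negative polynomial multipliers under the conditions of Corollary 13. It remains open whether SOS proofs attain the same degree bounds, and how the bounds change when the noise approaches its limit.
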